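# The Attainable Accuracy of Inference in Partially Linear Hazard Regression with Varying Coefficients for Multivariate Survival Data

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider a marginal hazard model in which some covariates have constant coefficients β and the others have coefficients that are unknown functions of a $d$-dimensional exposure variable. Root-$n$ asymptotic normality for β is known. We determine how accurate the normal approximation can be made. Suppose that the coefficient functions have Hölder smoothness $s>d/2$, that the covariates and the exposure density are bounded, and that the information is non-degenerate. The dependence within a subject is arbitrary. We construct a randomized root-$n$ estimator whose studentized version is within $O(n^{1/2-s/d})$ of the normal law in total variation, and whose Wald statistic is within $O(n^{1-2s/d})$ of the chi-squared law. Uniformly over the model, neither order can be improved by an estimator with standard errors of order $n^{-1/2}$. Both orders are attained at an arbitrarily small cost in variance. For the first, some cost is necessary: no estimator that is uniformly efficient under independent failure types attains it. The results are asymptotic, and the construction is not intended for moderate samples.

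*Keywords*: Coverage error; Marginal hazard model; Minimax lower bound; Pseudo-partial likelihood; Varying coefficients.

## 1. Introduction

Many studies record several failure times on each subject, such as the times to heart disease and to stroke. These times are usually dependent in a way that the investigator does not wish to model. The marginal approach specifies a Cox model for each failure type and leaves the joint law free. See Wei, Lin and Weissfeld (1989), and Cai and Prentice (1995) and Gray and Li (2002) for weighted versions.

When the effect of a covariate changes with an exposure variable, its coefficient is naturally taken to be an unknown function. Such hazard models were studied by Fan, Lin and Zhou (2006) and Chen, Lin and Zhou (2012) for univariate data, and by Cai, Fan, Zhou and Zhou (2007) for multivariate data. Partially linear hazard models were treated by Huang (1999), Cai, Fan, Jiang and Zhou (2007) and Zhong, Mueller and Wang (2022), among others.

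Consider $n$ independent subjects, each with $J$ failure types, followed on $[0,\tau]$. For type $j$ in subject $i$, let $X_{ij}$ be the observed time and $\Delta_{ij}$ the failure indicator. Put $N_{ij}(t)=1(X_{ij}\le t,\Delta_{ij}=1)$ and $Y_{ij}(t)=1(X_{ij}\ge t)$. The marginal hazard is
$$\lambda_{ij}(t)=\lambda_{0j}(t)\exp\{\beta^TW_{ij}(t)+\alpha(V_{ij}(t))^TZ_{ij}(t)\},\tag{1.1}$$
where $W_{ij}\in\mathbb R^q$, $Z_{ij}\in\mathbb R^p$, $V_{ij}\in[0,1]^d$, and the functions $\lambda_{0j}$ and α are unknown.

The closest work to ours is Cai, Fan, Jiang and Zhou (2008), hereafter CFJZ, who introduced this model. They took $d=1$, a twice continuously differentiable α, and a bandwidth with $nh^2\to\infty$ and $nh^4\to0$. Their main result, Theorem 2, states that the profile pseudo-partial likelihood estimator of β is asymptotically normal with a sandwich covariance $I^{-1}\Sigma I^{-1}$. Their Theorem 3 gives the chi-squared limit of the Wald statistic. Neither theorem bounds the error of the approximation, which governs the actual level of a test or confidence region.

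For the Cox model with finitely many coefficients, second-order refinements were developed by Gu (1992), Gu and Zheng (1993) and Pierce and Bellio (2015). For a nuisance function estimated at rate $n^{-r}$, Cheng and Kosorok (2008) obtained a linear expansion of the profile likelihood estimator with remainder $n^{-1/2}+n^{1/2-2r}$. This is $n^{-3/10}$ at the usual rate for two derivatives. Minimax coverage error was studied by Hall and Jing (1995) for a mean, and by Calonico, Cattaneo and Farrell (2022) within a class of local polynomial intervals. We know of no corresponding result for model (1.1).

We show that, for α of smoothness $s>d/2$ and under the boundedness and non-degeneracy conditions of Appendix I, the best uniform error of the normal approximation has exact order
$$\rho_n=n^{1/2-s/d}.$$
For the Wald statistic the exact order is $\rho_n^2$. With the smoothness assumed by CFJZ, these orders are $n^{-3/2}$ and $n^{-3}$. They are attained with a covariance arbitrarily close to $I^{-1}\Sigma I^{-1}$. That covariance itself is attained at the price of a factor that diverges as slowly as we please. For $s\le d/2$, no root-$n$ normal approximation is uniformly valid. We assume no smoothness of the covariate or censoring distributions. We do assume bounded covariates, where CFJZ use a moment condition.

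Three sources of error must be removed, and for each we adapt an earlier idea.

- The approximation bias is reduced by an undersmoothed weight computed from a separate sample, as in Newey and Robins (2017). We build the weight by alternating projections (Bickel et al. 1993). The regressions include the evaluation point in the fit, a device familiar from conformal prediction and related to Forster and Warmuth (2002).
- The bias from nonlinearity is removed by the sample-split Taylor expansion of Koltchinskii and Li (2023); see also Robins et al. (2008).
- The remaining non-normality is cancelled by a small amount of noise, whose density is derived from the product of McLeish (1974). Signed kernels were used to transform one law into another by Lou, Bresler and Pananjady (2024).

The lower bounds use random-sign mixtures in the manner of Robins et al. (2009).

Section 2 defines the estimator and Section 3 states its properties. Section 4 concerns implementation, and Section 5 contains a discussion. Conditions are listed in Appendix I, and the proofs occupy Appendix II.

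## 2. Calibrated Pseudo-partial Likelihood Estimation

Call $o=(j,t,w,z,v)$ a *point*, and call a measurable function $g$ of a point a *weight*. Write $g_{ij}(t)=g(j,t,W_{ij}(t),Z_{ij}(t),V_{ij}(t))$. For $m$ subjects and a predictor η, the normalized log pseudo-partial likelihood is
$$\ell(\eta)=\frac1m\sum_{j=1}^J\sum_{i=1}^m\int_0^\tau\Big[\eta_{ij}(t)-\log\sum_{l=1}^mY_{lj}(t)e^{\eta_{lj}(t)}\Big]dN_{ij}(t).\tag{2.1}$$

Partition $[0,1]^d$ into $k$ dyadic cubes $A$ with side $h$ and centres $v_A$. Let $B$ be the vector of monomials of degree less than $s$, and set
$$x_A=1(v\in A)\,B\{(v-v_A)/h\}\otimes z,\qquad \eta^\theta=\beta^Tw+\sum_A\gamma_A^Tx_A,\qquad\theta=(\beta,(\gamma_A)).$$
A partition with "about $x$ cubes" is the finest such partition with at most $x$ cubes.

Choose a small $\varepsilon\ge1/\log n$, and put
$$R=\lceil\log^2n\rceil,\qquad K=R^{54},\qquad K'=R^{40}.$$
Reserve $\lceil4\varepsilon n\rceil$ subjects. Divide the others into $K+(R+1)K'$ *blocks*, each made of $R$ *folds* of $m$ subjects, with $m$ as large as possible. A block has $n_b=Rm$ subjects. Every reserved sample used below consists of subjects not used before. Operators act on vectors coordinatewise.

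*The weight.* Let $\hat\eta$ maximize (2.1) over the predictors $\eta^\theta$ on one reserved fold, with about $m^{1/2}$ cubes. Let $G_0$ be a bounded $\mathbb R^q$-valued *initial weight*, computed from at most $R$ reserved folds. The choice $G_0=0$ is allowed.

For each $l=0,\dots,R$, take a reserved fold. On it, let $\hat\mu(g)=m^{-1}\sum_{i,j}\int g_{ij}dN_{ij}$. Let $\breve g(j,t)$ be the average of the $g_{ij}(t)$ with weights $Y_{ij}(t)e^{\hat\eta_{ij}(t)}$, or zero if nobody is at risk. Define
$$\hat w_l=\hat\mu\{(w-\breve w)(w-\breve w)^T\}^{-1}(w-\breve w),\qquad \hat{\mathsf P}_lg=\mathrm{clip}_{(l+1)R}(\breve g)+\hat\mu\{g(w-\breve w)^T\}\hat w_l,$$
where $\mathrm{clip}_x$ truncates to $[-x,x]$.

For each $l=1,\dots,R$, take a Poisson number of reserved subjects, with mean $n_l=n\min(\varepsilon^2,l^{-2})$. For each subject choose one type uniformly at random, and record the point at its failure if that failure is observed. Use a partition with about $\varepsilon n_l$ cubes, and let $k_l$ and $h_l$ be their number and side. For a point $o$ with $v\in A$, regress $f$ on $x_A$ by least squares over the recorded points in $A$ *together with $o$ itself*. Let $\hat{\mathsf Q}_lf(o)$ be the fitted value at $o$.

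The final weight $G$ is given by
$$f_1=G_0-\hat{\mathsf P}_0G_0+\hat w_0,\qquad f_{l+1}=\hat{\mathsf P}_l\hat{\mathsf Q}_lf_l,\qquad G=\sum_{l=1}^R(f_l-\hat{\mathsf Q}_lf_l).\tag{2.2}$$

*The block estimators.* Now use the *main partition*, which has about $m/R^{16}$ cubes. Regard (2.1) as a function $\ell(\omega,\theta)$ through the predictor $R^{-5}\omega^TG+\eta^\theta$. Let $\theta(\ell)$, with first component $\beta(\ell)$, be the stationary point of $\ell(0,\cdot)$, and put
$$T(\ell)=\beta(\ell)+R^5\,\partial_\omega\ell(0,\theta(\ell)).$$
Let $\ell_0$ come from a reserved fold. A block whose folds give $\ell_1,\dots,\ell_R$ yields
$$\hat\beta=T(\ell_0)+\frac1R\sum_{l=1}^RDT(\ell_0)[\ell_l-\ell_0]+\sum_{r=2}^R\frac1{r!}D^rT(\ell_0)[\ell_1-\ell_0,\dots,\ell_r-\ell_0].\tag{2.3}$$
The directional derivatives are obtained by implicit differentiation at the maximizer of $\ell_0(0,\cdot)$.

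*Calibration.* Let $\hat\beta_1,\dots,\hat\beta_K$ come from the first $K$ blocks. Divide the remaining block estimators into groups $0,\dots,R$ of size $K'$, with means $\bar\beta_0,\dots,\bar\beta_R$. Let $\hat\Omega$ be $n_b$ times the empirical covariance of group 0. With $\chi_l(b)=(n_b/K)^{1/2}(\hat\beta_l-b)$, define for $t\in\mathbb C^q$
$$H(t,b)=e^{t^T\hat\Omega t/2}\prod_{l=1}^K\{1+t^T\chi_l(b)\}e^{-t^T\chi_l(b)},$$
$$\hat H(t)=\sum_{r=0}^R\frac1{r!}D_b^rH(t,\bar\beta_0)[\bar\beta_1-\bar\beta_0,\dots,\bar\beta_r-\bar\beta_0]=\sum_\nu c_\nu t^\nu .$$
Let $\phi_\varepsilon$ be the $N(0,\varepsilon I_q)$ density and put $\hat\phi=\sum_{|\nu|\le R}c_\nu(-\partial)^\nu\phi_\varepsilon$. Since $c_0=1$, this function integrates to one. Draw ζ from the density proportional to its positive part. The proposed estimators are
$$\tilde\beta=\frac1K\sum_{l=1}^K\hat\beta_l+\frac{\zeta}{\sqrt{Kn_b}},\qquad\tilde\Omega=\frac n{Kn_b}(\hat\Omega+\varepsilon I_q).\tag{2.4}$$
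If any step is undefined, set $\tilde\beta=0$ and $\tilde\Omega=I_q$.

## 3. Asymptotic Properties

Let $\mathcal P$ be the class of laws satisfying Conditions (i)–(iv) of Appendix I with a given constant $C_0$. Let $\mathcal P_{\rm ind}$ be the subclass in which the data on the $J$ types are independent. Write $d_{TV}$ for total variation distance, and define the Wald statistic
$$\mathcal W_n=n(\tilde\beta-\beta_0)^T\tilde\Omega^{-1}(\tilde\beta-\beta_0).$$

**Theorem 1.** *Let $s>d/2$, $\kappa=3s/d+1/2$ and $|G_0|\le C_0$. There are positive constants $\varepsilon_0$, $C$ and $n_0$, depending only on $\mathcal P$, with the following property. For $n\ge n_0$, $1/\log n\le\varepsilon\le\varepsilon_0$ and every law in $\mathcal P$,*
$$d_{TV}\{\sqrt n\,\tilde\Omega^{-1/2}(\tilde\beta-\beta_0),\,N(0,I_q)\}\le C\varepsilon^{-\kappa}\rho_n,\qquad d_{TV}\{\mathcal W_n,\chi^2(q)\}\le C\varepsilon^{-2\kappa}\rho_n^2.$$

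The initial weight determines the variance. Appendix I associates with a weight $g$ an influence function $\mathcal M_i(g^\sharp)$, with covariance $\Omega(g)$. It also defines $\Omega_*$, the information bound for independent types.

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(a) Fix a law in $\mathcal P$, and suppose that $\|G_0-G_\infty\|\to0$ in probability for a non-random weight $G_\infty$. Then $\|\tilde\Omega-\Omega(G_\infty)\|\le C\sqrt\varepsilon+o_p(1)$. If also $\varepsilon\to0$, then*
$$\sqrt n(\tilde\beta-\beta_0)=n^{-1/2}\sum_{i=1}^n\mathcal M_i(G_\infty^\sharp)+o_p(1).$$

*(b) Let $G_0=0$. There is $c>0$ such that, for every law in $\mathcal P_{\rm ind}$, with probability at least $1-e^{-c\log^2n}$,*
$$cI_q\le\tilde\Omega\le\Omega_*+C\sqrt\varepsilon\,I_q.$$

**Corollary 1.** *Fix a law satisfying Conditions (i)–(iii) and (v) with $s>d/2$, and use the initial weight of Section 4. Let $I^{-1}\Sigma I^{-1}$ be the covariance of CFJZ.*

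*(a) For any $\gamma>0$, a sufficiently small fixed ε gives $\|\tilde\Omega-I^{-1}\Sigma I^{-1}\|\le\gamma+o_p(1)$. The distances in Theorem 1 are then $O(\rho_n)$ and $O(\rho_n^2)$.*

*(b) Let $a_n\to\infty$. If $\varepsilon\to0$ slowly enough, then $\sqrt n(\tilde\beta-\beta_0)$ converges in law to $N(0,I^{-1}\Sigma I^{-1})$ and $\tilde\Omega$ is consistent. The two distances are then $O(a_n\rho_n)$ and $O(a_n\rho_n^2)$.*

We turn to lower bounds. Let $(\check\beta,\check\Omega)$ be any estimators, possibly randomized, with $\check\Omega$ positive definite. Let $\mathrm{err}_n$ be the supremum over $\mathcal P_{\rm ind}$ of the Kolmogorov distance between $N(0,1)$ and the first coordinate of $\sqrt n\check\Omega^{-1/2}(\check\beta-\beta_0)$. Define $\mathrm{err}_n^W$ in the same way for the Wald statistic and $\chi^2(q)$.

**Theorem 3.** *Let $s>0$ and let $C_0$ be sufficiently large. Suppose that, for some constant $C_1$, $P(\|\check\Omega\|\le C_1)\ge1/2$ for all $P\in\mathcal P_{\rm ind}$. Then there is $c>0$ such that the following hold.*

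*(a) For all large $n$, $\mathrm{err}_n\ge c\min(\rho_n,1)$.*

*(b) If also $E\|\check\Omega^{-1}\|^2\le C_1$ on $\mathcal P_{\rm ind}$, then $\mathrm{err}_n^W\ge c\min(\rho_n^2,1)$ for all large $n$.*

*(c) If $s>d/2$ and $\sup_{P\in\mathcal P_{\rm ind}}P\{\check\Omega_{11}>\Omega_{*,11}(P)+\gamma\}\to0$ for every $\gamma>0$, then $\mathrm{err}_n/\rho_n\to\infty$.*

**Remark 1.** By Theorem 2(b) and the bound $\tilde\Omega\ge\varepsilon I_q$, our estimator with $G_0=0$ meets the assumptions of parts (a) and (b). Hence $\rho_n$ and $\rho_n^2$ are the exact minimax orders, in both Kolmogorov and total variation distance. Unspecified dependence does not change them. When $\varepsilon\to0$, our estimator also meets the assumption of part (c). Uniform efficiency therefore costs a diverging factor, and any diverging factor is enough.

**Remark 2.** If α is a polynomial of degree less than $s$, as in the ordinary marginal Cox model, the approximation error in the proof of Theorem 1 vanishes. Both distances are then at most $e^{-c\log^2n}$.

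## 4. Implementation of the Proposed Method

Apart from the polynomial degree, the user chooses ε and $G_0$. The constant ε trades variance against accuracy. The choice $G_0=0$ gives the influence function that is efficient for independent types.

To reproduce the covariance of CFJZ, estimate the weight $G_{\rm pr}$ in (A.1) as follows.

1. Partition $[0,1]^d$ into about $R$ cubes. Compute the quantities in (A.1) in order, taking a new reserved fold for each average.
2. Estimate a mean given $(j,t)$ by the risk-set average with weights $e^{\hat\eta}$. For a mean given $(j,t,v)$, restrict that average to the cube containing $v$.
3. Estimate μ by $\hat\mu$. Estimate a mean given $v$ by the average over the observed failures in the cube containing $v$.
4. Replace undefined values by zero. Truncate all entries, including those of inverse matrices, at a constant large enough to bound their population counterparts.

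Only consistency is needed from this step, so its tuning does not affect the orders in Theorem 1.

The powers of $R$ in Section 2 were chosen to keep the proofs short, and they make $n_0$ extremely large. We therefore report no numerical study.

## 5. Discussion

In model (1.1), smoothness above $d/2$ has no effect on the rate at which β can be estimated. It does determine how closely tests and confidence regions can match their nominal levels. Censoring, unknown baseline hazards and dependence among failure types impose no further limit on that order.

Our lower bounds are uniform over a class in which the covariate distribution may vary rapidly with $v$. Faster orders may be possible when that distribution is smooth. We have not determined the exact dependence of the error on the variance given up. Finding a non-randomized procedure that is comparably accurate at practical sample sizes also remains open.

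## Appendix I: Notations and Conditions

Let $\eta_0=\beta_0^Tw+\alpha(v)^Tz$ be the true predictor and $\Lambda_{0j}$ the cumulative baseline hazard. Put $M_{ij}(t)=N_{ij}(t)-\int_0^tY_{ij}e^{\eta_{0,ij}}d\Lambda_{0j}$. For weights $f$ and $g$, define
$$\mu(g)=\sum_jE\int_0^\tau g_{1j}\,dN_{1j},\qquad\bar g(j,t)=\frac{E\{Y_{1j}e^{\eta_{0,1j}}g_{1j}\}(t)}{E\{Y_{1j}e^{\eta_{0,1j}}\}(t)},$$
$$[f,g]=\mu\{(f-\bar f)(g-\bar g)\},\qquad\mathcal M_i(g)=\sum_j\int_0^\tau(g-\bar g)_{ij}\,dM_{ij}.$$
Thus μ is a finite measure on points, and $\bar g=\mu(g\mid j,t)$. Write $\|g\|^2=[g,g]$ and $\|g\|_\mu^2=\mu(g^2)$. The martingale isometry for each type gives $E\mathcal M_1(g)^2\le J\|g\|^2$. For independent types, $E\mathcal M_1(g)^2=\|g\|^2$.

We use the following conditions.

(i) The subjects are independent and identically distributed. For each $j$ there is a marginal filtration in which the covariates of type $j$ are predictable and $M_{1j}$ is a martingale. Moreover $\Lambda_{0j}(\tau)\le C_0$ and $P(X_{1j}\ge\tau)\ge1/C_0$.

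(ii) $|\beta_0|$, $|W_{1j}(t)|$ and $|Z_{1j}(t)|$ are at most $C_0$. For each $t$, $V_{1j}(t)$ has a density bounded by $C_0$.

(iii) The derivatives of α of order less than $s$ are bounded by $C_0$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_0$.

(iv) $\|b^Tw+a(v)^Tz\|^2\ge C_0^{-1}(|b|^2+\int|a|^2dv)$ for all $b\in\mathbb R^q$ and all square integrable $a$.

Points are restricted to $|w|,|z|\le C_0$. By (i), (ii) and (iv), the weights $b^Tw+a(v)^Tz$ form a Hilbert space $\mathcal L$ under $[\cdot,\cdot]$. Let Π be the projection on $\mathcal L$. Let $\Pi_k$ be the projection on the subspace $\mathcal L_k$ of predictors $\eta^\theta$ with $k$ cubes. Define $g^*\in\mathcal L^q$ by $[g^*,b^Tw+a^Tz]=b$, and put
$$g^\sharp=g+\Pi(g^*-g),\qquad\Omega(g)=\operatorname{cov}\mathcal M_1(g^\sharp),\qquad\Omega_*=[g^*,g^{*T}].$$
By (iv), $\Omega_*\le C_0I_q$.

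In this notation, the quantities of CFJZ are
$$\begin{gathered}\tilde z=z-\mu(z\mid j,t,v),\qquad \mathsf A=\mu(\tilde z\tilde z^T\mid v),\qquad\tilde w=w-\mu(w\tilde z^T\mid v)\mathsf A^{-1}z,\\ I=[\tilde w,\tilde w^T],\qquad\xi=\mu\{(\tilde w-\bar{\tilde w})z^T\mid v\}\mathsf A^{-1},\qquad G_{\rm pr}=I^{-1}(\tilde w-\xi\tilde z),\end{gathered}\tag{A.1}$$
and $\Sigma=\operatorname{cov}\mathcal M_1(\tilde w-\xi\tilde z)$. Our $\tilde w$ is their θ. Their $\tilde A_1(v)$ is $\mathsf A$ times the μ-density of $v$. The last condition is used only in Corollary 1.

(v) $V_{1j}$ does not depend on time, the eigenvalues of $\tilde A_1$ are bounded away from zero on $[0,1]^d$, and $I$ is positive definite.

## Appendix II: Proofs of Theorems

Throughout, $n$ is large, and $c$ and $C$ denote positive constants depending only on $\mathcal P$. An event is *typical* if its probability is at least $1-e^{-cR}$. Powers of $R$ are absorbed in $n^{-c}$ and $e^{-cR}$. Since $\sum_ln_l\le3\varepsilon n$ and $Rm=o(\varepsilon n)$, the reserve typically suffices. We may therefore argue as if it were unlimited.

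We use three standard facts.

- If Φ is holomorphic and bounded by $b$ on the ball of radius $\varrho$ about $x$ in a complex Banach space, Cauchy's estimate gives
$$|D^r\Phi(x)[y_1,\dots,y_r]|/r!\le b\prod_{l=1}^r(e\|y_l\|/\varrho).\tag{A.2}$$
- Suppose that a function of $m$ independent variables changes by at most γ when one variable is replaced. Then its centred $L_r$ norm is at most $C\gamma\sqrt{rm}$ (McDiarmid 1989).
- A Poisson process Ξ with intensity ν satisfies Mecke's formula, $E\sum_{o\in\Xi}\psi(o,\Xi)=\int E\psi(o,\Xi+\delta_o)\,\nu(do)$ (Last and Penrose 2017, Theorem 4.1).

For a fold, let $\hat E_\eta g$ be the risk-set average of $g$ with weights $e^\eta$, and put
$$U(g,\eta)=m^{-1}\sum_{i,j}\int_0^\tau(g_{ij}-\hat E_\eta g)\,dN_{ij}.$$

**Lemma 1.** *(a) Let $g$ and η be complex, with $|\eta|\le C$ and $|\mathrm{Im}\,\eta|\le1$. Replacing one subject changes $U(g,\eta)$ by at most $C\|g\|_\infty m^{-1}\log n$.*

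*(b) For a real weight $\Delta$ with $|\Delta|\le1$, we have $|EU(g,\eta_0-\Delta)|\le C\|\Delta\|_\infty\sup_{j,t}E|g_{1j}(t)|$ and*
$$|EU(g,\eta_0-\Delta)-[g,\Delta]|\le C\|g\|_\infty\|\Delta\|_\infty(\|\Delta\|_\infty+m^{-1/2}).$$

*(c) The difference $U(g,\eta_0)-m^{-1}\sum_i\mathcal M_i(g)$ has mean zero and $L_2$ norm at most $C\|g\|_\infty/m$.*

*Proof.* (a) We have $\mathrm{Re}\,e^\eta\ge c$. The terms of the replaced subject therefore contribute at most $C\|g\|_\infty/m$. When $y\ge1$ unchanged subjects are at risk, $\hat E_\eta g$ changes by at most $C\|g\|_\infty/y$. At the $l$th latest failure of a given type among the unchanged subjects, $y\ge l$. Summing over $l$ proves (a).

(b) Put $\hat S=m^{-1}\sum_iY_{ij}e^{\eta_{0,ij}}$. Replacing $N_{ij}$ by its compensator gives
$$EU(g,\eta_0-\Delta)=\sum_j\int E\{\hat S(\hat E_{\eta_0}g-\hat E_{\eta_0-\Delta}g)\}\,d\Lambda_{0j}.$$
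The difference of averages is at most $C\|\Delta\|_\infty\hat E_{\eta_0}|g|$, which gives the first bound. It also equals
$$\hat E_{\eta_0}\{(g-\bar g)(\Delta-\bar\Delta)\}-\hat E_{\eta_0}(g-\bar g)\,\hat E_{\eta_0}(\Delta-\bar\Delta)+O(\|g\|_\infty\|\Delta\|_\infty^2).$$
The first term contributes $[g,\Delta]$. In the second, $\hat S\hat E_{\eta_0}(g-\bar g)$ is an average of $m$ independent centred variables. This gives the second bound.

(c) The difference is $m^{-1}\sum_{i,j}\int(\bar g-\hat E_{\eta_0}g)dM_{ij}$. Since $E\hat S\ge c$, we have $E|\bar g-\hat E_{\eta_0}g|^2\le C\|g\|_\infty^2/m$. Apply the isometry to each type. ∎

For the next two lemmas, fix a weight $G$ with $|G|\le R^5$ and a partition with $n^{1/4}\le k\le m/R^{16}$. Put $\delta=R(k/m)^{1/2}$. Write $\vartheta=(\omega,\theta)$ and $\eta^\vartheta=R^{-5}\omega^TG+\eta^\theta$. Give the complex parameter space the maximum norm and the bilinear form
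$$\langle\vartheta,\vartheta'\rangle=\omega^T\omega'+\beta^T\beta'+k^{-1}\sum_A\gamma_A^T\gamma_A'.$$
Taylor expansion of α on each cube gives $\vartheta^\circ=(0,\theta^\circ)$, with β-component $\beta_0$, such that $\|\eta^{\vartheta^\circ}-\eta_0\|_\infty\le Ch^s$. Choose a constant $r_0$ such that $\|u\|_\infty\le r_0$ implies $|\eta^u|\le1$.

Consider maps from the closed ball of radius $r_0$ about $\vartheta^\circ$ into the parameter space. Let $\mathcal H$ consist of those that are continuous, are holomorphic in the interior, and have a derivative that is symmetric for $\langle\cdot,\cdot\rangle$. It is a Banach space under the supremum norm. We identify $\ell$ with its gradient $F\in\mathcal H$, defined by $\langle u,F(\vartheta)\rangle=U(\eta^u,\eta^\vartheta)$. Let $\Psi=EF$. Let $F^\infty$ be obtained from $F$ by replacing each average over subjects by its expectation.

**Lemma 2.** *We have $\|F^\infty\|\le C$, $\|\Psi-F^\infty\|\le\delta$ and $E\|F-\Psi\|^R\le\delta^R$. Typically $\|F-\Psi\|\le\delta$.*

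*Proof.* Each coordinate of $F$ is $U(g,\eta^\vartheta)$, where $g$ is a coordinate of $R^{-5}G$, $w$ or $kx_A$. By (ii),
$$|g|\le Ck,\qquad E|g_{1j}(t)|\le C.\tag{A.3}$$
The population denominators have real part at least $c$. Hence $\|F^\infty\|\le C$, while $\|F\|\le Ck$ always.

Let $y$ be 1 or a coordinate of $R^{-5}G$, $w$ or $x_A$. Consider the fold average of $k1(v\in A)Ye^{\eta^\vartheta}y$ at $(j,t)$. Its summands and their variances are at most $Ck$, and it involves a bounded number of coordinates of ϑ. Take $t=X_{ij}\wedge\tau$ and condition on subject $i$, whose own contribution is $O(k/m)=o(\delta)$.

Apply Bernstein's inequality on a net of mesh $n^{-2}$, with a union bound over $i$, $j$ and $A$. For any fixed $c'>0$, all these averages are then within $c'\delta$ of their population values, except with probability $e^{-cR^2}$. The numerators and denominators of $\hat E_{\eta^\vartheta}g$ are such averages or their means over $A$. We may thus replace $\hat E_{\eta^\vartheta}g$ by its population version, with error $Cc'\delta$.

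Two averages of independent terms remain. The first is $m^{-1}\sum_{i,j}\int g_{ij}dN_{ij}$, to which Bernstein's inequality applies as before. The second has summands that are bounded and Lipschitz in ϑ, with constant $C$. For it, use a net of $n^{Ck}$ points and Hoeffding's bound $e^{-cm\delta^2}=e^{-ckR^2}$.

It follows that $P(\|F-F^\infty\|>\delta/4)\le e^{-cR^2}$. Together with $\|F\|\le Ck$, this gives all the claims. ∎

**Lemma 3.** *There is a constant $r_1>0$ such that $\theta(F)$ and $T(F)$ are defined and holomorphic on $\{F\in\mathcal H:\|F-\Psi\|<r_1\}$. On this ball, $|T|\le CR^5$ and*
$$\|\theta(F)-\theta^\circ\|_\infty\le C(\|F-\Psi\|+h^s).\tag{A.4}$$
*If $F$ is the gradient from a fold, then $\theta(F)$ is the unique maximizer for that fold. Moreover, there is a weight $g_F$ such that, for any fold with gradient $F_1$ and score $U_1$,*
$$DT(F)[F_1]=U_1(g_F,\eta^{\theta(F)}).\tag{A.5}$$
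*With $g_n=G+\Pi_k(g^*-G)$, it satisfies $|g_F|\le CR^5$ and $|g_F-g_n|\le CR^5(\|F-\Psi\|+\delta+h^s)$.*

*Proof.* Define $\mathcal I$ by $\langle u,\mathcal Iu'\rangle=[\eta^u,\eta^{u'}]$. We first bound the inverse of its θ-block in the maximum norm. Let $\mathcal I_{\theta\theta}u=y$ with $y$ real. Condition (iv) gives $\langle u,u\rangle^{1/2}\le C\|y\|_\infty$. Hence $|u_\beta|+\|\overline{\eta^u}\|_\infty\le C\|y\|_\infty$. The equation for the cube $A$ is
$$k\mu(x_Ax_A^T)u_A=y_A-k\mu\{x_A(u_\beta^Tw-\overline{\eta^u})\}.$$
By (ii) and (iv), $k\mu(|x_A|)\le C$ and
$$c\le\text{each eigenvalue of }k\mu(x_Ax_A^T)\le C.\tag{A.6}$$
Therefore $\|u\|_\infty\le C\|y\|_\infty$.

Direct differentiation and (A.3) give $\|(F^\infty)'(\vartheta^\circ)+\mathcal I\|\le Ch^s$. By Lemma 2 and (A.2), on the ball of radius $r_0/2$,
$$\|F'(\vartheta)+\mathcal I\|\le C(\|F-\Psi\|+\|\vartheta-\vartheta^\circ\|_\infty+\delta+h^s).\tag{A.7}$$
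Also $\|\Psi(\vartheta^\circ)\|_\infty\le Ch^s$, by Lemma 1(b) and (A.3).

Choose a small radius $r_2$, and then a smaller $r_1$. The map $\theta\mapsto\theta+\mathcal I_{\theta\theta}^{-1}F_\theta(0,\theta)$ is then a contraction, with factor $1/2$, of the ball of radius $r_2$ about $\theta^\circ$. Its fixed point $\theta(F)$ satisfies (A.4). It is holomorphic in $F$, being a uniform limit of holomorphic iterates. For a fold, it is a real stationary point of a concave function with nonsingular Hessian, and hence the unique maximizer.

Let $\mathbf e_a$ be the $a$th unit vector, and let $\mathbf e_a^\beta$ be the same vector placed in the β-coordinates. Implicit differentiation and the symmetry of $F'$ give $DT_a(F)[F_1]=\langle u_a,F_1(0,\theta(F))\rangle$, where
$$u_a=\big(R^5\mathbf e_a,\ -(F'_{\theta\theta})^{-1}(\mathbf e_a^\beta+R^5F'_{\theta\omega}\mathbf e_a)\big).$$
Take $g_{F,a}=\eta^{u_a}$. When $F'$ is replaced by $-\mathcal I$, this weight becomes $G_a+\Pi_kg_a^*-\Pi_kG_a$. The stated bounds follow from (A.4) and (A.7). ∎

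Lemmas 2 and 3, with about $m^{1/2}$ cubes, show that typically $\|\hat\eta-\eta_0\|_\infty\le n^{-c}$. We condition on such a $\hat\eta$ and on $G_0$.

From now on, $k$ and $h$ refer to the main partition. Thus $\delta\asymp R^{-7}$ and $h^s\le R^Cn^{-s/d}$. The root $\theta(\Psi)$ does not involve $G$. Hence
$$\Delta_*=\eta_0-\eta^{\theta(\Psi)}=b_*^Tw+a_*(v)^Tz$$
is non-random, and $|b_*|+\|a_*\|_\infty\le Ch^s$ by (A.4). The $l$th partition refines the main one. Thus $a_*$ is uniformly within $Ch_l^s$ of a piecewise polynomial on the $l$th partition.

In $L_2(\mu)$, let $\mathsf Q_l$ be the projection on the span of the $x_A$ of the $l$th partition. Let $\mathsf P$ be the projection on the space $\mathcal N$ of weights of the form $b^Tw$ plus a function of $(j,t)$. With $w^\star=[w,w^T]^{-1}(w-\bar w)$, we have $\mathsf Pg=\bar g+[g,w^T]w^\star$.

**Lemma 4.** *For a fixed scalar weight $f$ with $|f|\le2R^2$, typically*
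$$\|\hat{\mathsf Q}_lf-\mathsf Q_lf\|_\mu\le C\sqrt\varepsilon\|f\|_\mu+n^{-c},\tag{A.8}$$
$$|\mu\{(f-\hat{\mathsf Q}_lf)a_*^Tz\}|\le Ch_l^s\|f\|_\mu+n^{-c}h^s,\tag{A.9}$$
$$|\hat{\mathsf Q}_lf|\le CR^3,\qquad|\overline{\hat{\mathsf Q}_lf}|\le\|f\|_\infty+C\varepsilon^{-1/2}(1+\|f\|_\mu).\tag{A.10}$$

*Proof.* The recorded points $o_i$ form a Poisson process with intensity $n'\mu$, where $n'=n_l/J$ and $k_l/n'\asymp\varepsilon$. Different cubes are independent, and their counts $n_A$ have means at most $C/\varepsilon\le R$. Since fitting is a projection,
$$|\hat{\mathsf Q}_lf(o)|^2\le f(o)^2+\sum_{o_i\in A}f(o_i)^2\qquad(v\in A).\tag{A.11}$$

We begin with expectations. Put $f'=f-\mathsf Q_lf$. Then $|f'|\le CR^2$ by (A.6), and $\hat{\mathsf Q}_lf-\mathsf Q_lf=\hat{\mathsf Q}_lf'$. By Mecke's formula, $n'E\mu\{1_A(\hat{\mathsf Q}_lf')^2\}$ is the expected sum of squared fitted values in the regression of $f'$ over the recorded points in $A$.

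Let $\mathcal B_A$ be the event that $\sum_ix_Ax_A^T(o_i)\ge n'\mu(x_Ax_A^T)/2$. By Chebyshev's inequality, $P(\mathcal B_A^c)\le C\varepsilon$. On $\mathcal B_A$, the sum of squares is at most $C\varepsilon|\sum_i(x_Af')(o_i)|^2$. Since $\mu(x_Af')=0$, this has mean at most $C\varepsilon n'\mu(1_Af'^2)$.

Off $\mathcal B_A$, the sum of squares is at most $\sum_{o_i\in A}f'(o_i)^2$. Adding a point cannot destroy $\mathcal B_A$, so Mecke's formula bounds this contribution by $n'\mu(1_Af'^2)P(\mathcal B_A^c)$. Summing over $A$ gives
$$E\|\hat{\mathsf Q}_lf'\|_\mu^2\le C\varepsilon\|f\|_\mu^2.$$

Least squares residuals are orthogonal to the regressors. Mecke's formula therefore gives the exact identity $E\mu\{(f-\hat{\mathsf Q}_lf)x_A\}=0$. It also gives $E\|f-\hat{\mathsf Q}_lf\|_\mu^2\le\|f\|_\mu^2$. Subtracting from $a_*$ its piecewise polynomial approximation, we obtain
$$|E\mu\{(f-\hat{\mathsf Q}_lf)a_*^Tz\}|\le Ch_l^s\|f\|_\mu.$$

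Now consider the three variables
$$\|\hat{\mathsf Q}_lf'\|_\mu^2,\qquad h^{-s}\mu\{(f-\hat{\mathsf Q}_lf)a_*^Tz\},\qquad\sum_if(o_i)^2/n'.$$
By (A.11), each is a sum of $k_l\ge n/R^C$ independent terms bounded by $CR^4(1+n_A)/k_l$. By Bernstein's inequality, each is typically within $n^{-1/4}$ of its mean. This proves (A.8) and (A.9).

Typically all $n_A\le R^2$, which gives the first bound in (A.10). Given $(j,t)$, each cube has μ-probability at most $C/k_l$. Hence (A.11) and the Cauchy–Schwarz inequality give $|\overline{\hat{\mathsf Q}_lf}|\le\|f\|_\infty+C\{\sum_if(o_i)^2/k_l\}^{1/2}$. This proves the second bound. ∎

**Lemma 5.** *Let $g^\dagger=G_0+\Pi_{k_1}(g^*-G_0)$. If $\varepsilon_0$ is small, then typically*
$$|G|\le R^5,\qquad\|G-g^\dagger\|\le C\sqrt\varepsilon,\qquad|[G-g^*,\Delta_*]|\le C(\varepsilon^3n)^{-s/d}.$$

*Proof.* Let $g$ be fixed, with $|g|\le R^4$ and $|\bar g|\le(l+1)R$. By Hoeffding's inequality and the accuracy of $\hat\eta$, at each $(j,t)$ we have $|\breve g-\bar g|+|\breve w-\bar w|\le n^{-c}$, except with probability $\exp(-n^c)$. Fubini's theorem and Markov's inequality turn this into a typical bound in $L_2(\mu)$. Conditioning on the failing subject gives the same bound at the failure times of the fold. Applying Hoeffding's inequality to $\hat\mu$, we find that typically
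$$\begin{gathered}\|\hat{\mathsf P}_lg-\mathsf Pg\|_\mu+\|\hat w_l-w^\star\|_\mu\le n^{-c},\qquad|\hat w_l|\le C,\\ |\hat{\mathsf P}_lg|\le(l+1)R+C(1+\|g\|_\mu).\end{gathered}\tag{A.12}$$

By (iv), $\|(1-\mathsf P)a^Tz\|_\mu\ge c\|a^Tz\|_\mu$ for every $a$. Hence the norm of $\mathsf P\mathsf Q_l$ is at most a constant less than one. Apply Lemma 4 and (A.12) successively, each time conditionally on the earlier samples. For small $\varepsilon_0$ there is $\varrho<1$ such that, typically and for all $l$,
$$\|f_{l+1}\|_\mu\le\varrho\|f_l\|_\mu+n^{-c},\qquad\|f_l\|_\infty\le lR+C.$$
The induction closes because (A.10) gives $|\overline{\hat{\mathsf Q}_lf_l}|\le lR+C\varepsilon^{-1/2}\le(l+1)R$. Thus $\|f_l\|_\mu\le C\varrho^l+n^{-c}$ and $|G|\le CR^4$.

Put $f_l^\circ=(\mathsf P\mathsf Q_1)^{l-1}(G_0-\mathsf PG_0+w^\star)$ and $G^\circ=(1-\mathsf Q_1)\sum_{l\ge1}f_l^\circ$. For $l\le1/\varepsilon$ we have $\mathsf Q_l=\mathsf Q_1$, and (A.8) and (A.12) give
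$$\|f_l-f_l^\circ\|_\mu\le C\sqrt\varepsilon\,l\varrho^l+n^{-c}.$$
The terms with $l>1/\varepsilon$ contribute $O(\varrho^{1/\varepsilon}+n^{-c})$ to $G$ and to $G^\circ$. Therefore $\|G-G^\circ\|_\mu\le C\sqrt\varepsilon$.

We have $\mathsf Q_1G^\circ=0$ and, by telescoping, $\mathsf PG^\circ=w^\star$. These identities imply $\Pi_{k_1}G^\circ=\Pi_{k_1}g^*$. Also $G^\circ-G_0$ lies in $\mathcal L_{k_1}$, up to a function of $(j,t)$. Hence $\|G^\circ-g^\dagger\|=0$, which proves the second claim.

For the third, write
$$[G-g^*,\Delta_*]=\mu\{(\mathsf PG-w^\star)(b_*^Tw-\bar\Delta_*)\}+\mu(Ga_*^Tz).$$
Since $f_l\in\mathcal N$ for $l\ge2$, telescoping and (A.12) give
$$\mathsf PG=\mathsf Pf_1-f_{R+1}+O(n^{-c})=w^\star+O(n^{-c})$$
in $L_2(\mu)$. The first term is therefore $O(n^{-c}h^s)$. By (A.9) and $h_l\le Cl^{2/d}h_1$, the second is at most
$$C\sum_{l=1}^Rh_l^s(\varrho^l+n^{-c})+n^{-c}h^s\le Ch_1^s.$$
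Finally, $h_1\asymp(\varepsilon^3n)^{-1/d}$. ∎

We now condition on the reserved data. We assume that the conclusions of Lemma 5 hold and that the gradient $F_0$ of $\ell_0$ satisfies $\|F_0-\Psi\|\le\delta$. These events are typical. The block estimators are then independent and identically distributed.

**Lemma 6.** *We have $|E\hat\beta-\beta_0|\le C(\varepsilon^3n)^{-s/d}$. The variable $\mathsf b=\sqrt{n_b}(\hat\beta-E\hat\beta)$ has $L_R$ norm at most $CR^6$. It differs from $n_b^{-1/2}\sum_i\mathcal M_i(g^\dagger)$, summed over the block, by at most $C\sqrt\varepsilon$ in $L_2$.*

*Proof.* The folds are independent, so $E\hat\beta$ is the Taylor polynomial of $T$ of degree $R$ at $F_0$, evaluated at Ψ. By (A.2), it is within $CR^5(C\delta)^{R+1}\le e^{-R}$ of $T(\Psi)$. Since $[g^*,\Delta_*]=b_*$, Lemma 1(b) gives
$$T(\Psi)-\beta_0=-b_*+EU(G,\eta_0-\Delta_*)=[G-g^*,\Delta_*]+O\{R^5h^s(h^s+m^{-1/2})\}.$$
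Lemma 5 now gives the bias bound.

Consider the term of order $r\ge2$ in (2.3), minus its mean. It telescopes into $r$ terms. In each, one argument is $F_l-\Psi$, and every other argument is $\Psi-F_0$ or $F_{l'}-F_0$ for a different fold $l'$.

Let $\tilde F_l$ result from replacing one subject in fold $l$. By (A.5) and Lemma 1(a), the holomorphic function $F\mapsto DT(F)[F_l-\tilde F_l]$ is bounded by $CR^5m^{-1}\log n$. Apply (A.2) to its derivative of order $r-1$. Then apply the bounded difference inequality given the other folds, and finally Lemma 2. Each of the $r$ terms has $L_R$ norm at most $C^rR^6m^{-1/2}\delta^{r-1}$. The total contribution of the orders $r\ge2$ to $\mathsf b$ is therefore $O(R^{13/2}\delta)=O(R^{-1/2})$ in $L_R$.

The linear term of (2.3) has differences bounded by $CR^5n_b^{-1}\log n$. This proves the $L_R$ bound for $\mathsf b$.

To linearize that term, consider for complex $|y|\le c/\delta$ the function
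$$y\mapsto U\{g_n+y(g_{F_0}-g_n),\ \eta_0+y(\eta^{\theta(F_0)}-\eta_0)\}.$$
Lemma 1(a) applies throughout this disc. By Schwarz's lemma, the increment from $y=0$ to $y=1$ has differences bounded by $CR^5\delta m^{-1}\log n$. Its standard deviation is thus $O(R^{-1}m^{-1/2})$. With Lemma 1(c), this shows that $\mathsf b$ is within $CR^{-1/2}\le C\varepsilon$ of $n_b^{-1/2}\sum_i\mathcal M_i(g_n)$ in $L_2$.

Since $\mathcal L_k\subset\mathcal L_{k_1}$, we have $g_n-g^\dagger=(1-\Pi_k)(G-g^\dagger)$. Its norm is at most $C\sqrt\varepsilon$ by Lemma 5. ∎

**Lemma 7.** *There is $\beta^*$, depending only on the law and the reserved data, with $|\beta^*-E\hat\beta|\le e^{-cR}$ and the following property. The law of*
$$\big(\tilde\Omega,\ \sqrt n\,\tilde\Omega^{-1/2}(\tilde\beta-\beta^*)\big)$$
*is within $e^{-cR}$, in total variation, of the law of $(\tilde\Omega,\mathsf Z)$, where $\mathsf Z\sim N(0,I_q)$ is independent of $\tilde\Omega$. Moreover $\zeta=O_p(\sqrt\varepsilon)$, and typically $\|\hat\Omega-\operatorname{cov}\mathsf b\|\le2R^{-4}$.*

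*Proof.* Replace a block estimator by its mean whenever $|\mathsf b|>R^7/2$. By Lemma 6, this has probability at most $(C/R)^R$ for each block. It changes the mean and covariance by at most $e^{-cR}$. We may thus assume that the block estimators have mean $\beta^*$ and that $\mathsf b_l=\sqrt{n_b}(\hat\beta_l-\beta^*)$ satisfies $|\mathsf b_l|\le R^7$. Let $\Omega_n=\operatorname{cov}\mathsf b_l$, which is bounded. Put
$$S=K^{-1/2}\sum_{l\le K}\mathsf b_l,\qquad y_r=\sqrt{n_b}(\bar\beta_r-\beta^*).$$
By Hoeffding's inequality, the following events are typical:
$$\mathcal E_0=\{\|\hat\Omega-\Omega_n\|\le R^{-4},\ |y_0|\le R^{-12}\},$$
$$\mathcal E_1=\Big\{\Big\|K^{-1}\sum_{l\le K}\mathsf b_l\mathsf b_l^T-\Omega_n\Big\|\le R^{-4}\Big\},\qquad\mathcal E_2=\Big\{\max_{1\le r\le R}|y_r|\le R^{-12}\Big\}.$$
Condition on group 0, assume $\mathcal E_0$, and put $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

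*Bounds on $\hat H$.* Take complex $t$ and $y$ with $\|t\|_\infty\le R^2$ and $|y|\le R^{-11}$. Since $\log(1+x)-x=-x^2/2+O(|x|^3)$, on $\mathcal E_1$ we have
$$\log H(t,\beta^*+y/\sqrt{n_b})=\tfrac12t^T\Big\{\hat\Omega-K^{-1}\sum_l(\mathsf b_l-y)(\mathsf b_l-y)^T\Big\}t+O(R^{27}K^{-1/2})=O(1).$$
By (A.2), the $r$th term of $\hat H(t)$ is at most $C\prod_{l\le r}(CR^{11}|y_l-y_0|)$. Hence $|\hat H(t)|\le C$ on $\mathcal E$, and there
$$|c_\nu|\le CR^{-2|\nu|}.\tag{A.13}$$

Let $E'$ denote expectation over groups $1,\dots,R$. Since $E|y_l|^2\le R^{-26}$, we also have $E'|\hat H(t)|^2\le C$ on $\mathcal E_1$. Furthermore, $E'\hat H(t)$ is the Taylor polynomial of $H(t,\cdot)$ at $\bar\beta_0$, evaluated at $\beta^*$. Its remainder is $O\{(C/R)^R\}$. Thus, on $\mathcal E_1$,
$$E'\{1_{\mathcal E_2}\hat H(t)\}=H(t,\beta^*)+O(e^{-cR}).\tag{A.14}$$

*Near positivity.* In terms of Hermite polynomials,
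$$(\hat\phi/\phi_\varepsilon)(\sqrt\varepsilon x)=\sum_{|\nu|\le R}c_\nu\varepsilon^{-|\nu|/2}\mathrm{He}_\nu(x),\qquad|\mathrm{He}_\nu(x)|\le(|x|+\sqrt R)^{|\nu|}.$$
By (A.13), on $\mathcal E$ this ratio differs from 1 by at most $C\sum_{r=1}^R\{q(|x|+\sqrt R)/R\}^r$. For a small constant $c_1$, the bound is less than 1 when $|x|\le c_1R$. For all $x$ it is at most $CR\exp\{q(|x|+\sqrt R)\}$. Hence the negative part of $\hat\phi$ has mass at most $e^{-cR^2}$, and $\zeta=O_p(\sqrt\varepsilon)$. The law of $S+\zeta$ is therefore within $e^{-cR}$ of the signed measure with density
$$\psi(x)=E\{1_{\mathcal E}\hat\phi(x-S)\}.$$

*Fourier inversion.* The Fourier transform of ψ is
$$e^{-\varepsilon|t|^2/2}\,E\Big\{1_{\mathcal E}e^{it^TS}\sum_{|\nu|\le R}c_\nu(it)^\nu\Big\}.$$
Let $|t|\le R^2/(2q)$. By (A.13) and (A.14), the expectation is within $e^{-cR}$ of the mean of
$$1_{\mathcal E_1}e^{it^TS}H(it,\beta^*)=1_{\mathcal E_1}e^{-t^T\hat\Omega t/2}\prod_{l\le K}(1+it^T\mathsf b_l/\sqrt K).$$
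Without the indicator, this variable has mean exactly $e^{-t^T\hat\Omega t/2}$. Its second moment is at most $\exp\{t^T(\Omega_n-\hat\Omega)t\}\le e$. The indicator can thus be dropped at cost $e^{-cR}$.

For $|t|>R^2/(2q)$, the transform is at most $CR\exp(q|t|/R-\varepsilon|t|^2/2)$. The integral of this bound over that region is at most $e^{-cR^2}$.

By inversion, ψ is uniformly within $e^{-cR}$ of the $N(0,\hat\Omega+\varepsilon I_q)$ density. That normal law has mass at most $e^{-cR}$ outside the ball of radius $R$. The total variation distance between it and the law of $S+\zeta$ is the mass of the positive part of their difference. It is therefore at most $e^{-cR}$. Since $S+\zeta=\sqrt{Kn_b}(\tilde\beta-\beta^*)$, the lemma follows. ∎

**Proof of Theorem 1.** By Lemmas 5–7, up to an error $e^{-cR}$, the studentized estimator has the law of $\mathsf Z+\mathsf m$. Here $\mathsf m=\sqrt n\tilde\Omega^{-1/2}(\beta^*-\beta_0)$ is independent of $\mathsf Z$. Since $\tilde\Omega\ge\varepsilon I_q$, Lemma 6 gives $|\mathsf m|\le C\varepsilon^{-\kappa}\rho_n$.

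Given $\mathsf m$, the distance from $N(\mathsf m,I_q)$ to $N(0,I_q)$ is at most $|\mathsf m|$. The law of $|\mathsf Z+\mathsf m|^2$ is a Poisson mixture of chi-squared laws, with weight $e^{-|\mathsf m|^2/2}$ on $\chi^2(q)$. Its distance from $\chi^2(q)$ is thus at most $|\mathsf m|^2/2$. As $e^{-cR}=o(\rho_n^2)$, both bounds follow.

In the case of Remark 2, $\eta^{\theta^\circ}=\eta_0$ and $\Psi(\vartheta^\circ)=0$. Then $T(\Psi)=\beta_0$ and $|\mathsf m|\le e^{-cR}$. ∎

**Proof of Theorem 2.** We have $n/(Kn_b)=1+O(\varepsilon)$ and $\|g^\dagger\|\le C$. By Lemmas 6 and 7, typically
$$\|\tilde\Omega-\operatorname{cov}\mathcal M_1(g^\dagger)\|\le C\sqrt\varepsilon,\tag{A.15}$$
where $g^\dagger$ is held fixed in the covariance.

Since $h_1\to0$, the projections $\Pi_{k_1}$ converge strongly to Π. Hence $\|g^\dagger-G_\infty^\sharp\|\to0$ in probability, which proves the first claim of (a).

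Now let $\varepsilon\to0$. Given the reserved data, the remainders in Lemma 6 are independent and centred. Their sum over the first $K$ blocks, divided by $\sqrt K$, is $o_p(1)$. For the same reason we may replace $g^\dagger$ by $G_\infty^\sharp$. The noise ζ and the scaled bias are $o_p(1)$, and these blocks omit only $o(n)$ subjects. This proves the expansion.

In (b), $g^\dagger=\Pi_{k_1}g^*$, and the covariance in (A.15) is $[g^\dagger,g^{\dagger T}]\le\Omega_*$. It is at least $cI_q$, because $|b|^2=[b^Tg^\dagger,b^Tw]\le C|b|\,\|b^Tg^\dagger\|$. Taking $\varepsilon_0$ small completes the proof. ∎

**Proof of Corollary 1.** We first check (iv). Write $g=b^Tw+a^Tz$ as $b^T\tilde w+a_1^Tz$. Since $\mu(\tilde w\tilde z^T\mid v)=0$, we have $[g,a_1^T\tilde z]=\|a_1^T\tilde z\|^2$. Hence
$$\|g\|^2\ge\int a_1^T\tilde A_1a_1\,dv\ge c\int|a_1|^2dv.$$
Then $b^TIb\le2\|g\|^2+C\int|a_1|^2dv\le C\|g\|^2$. As $|a-a_1|\le C|b|$, Condition (iv) holds after enlarging $C_0$.

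By the definition of ξ, $[\tilde w,a^Tz]=\mu(\xi\mathsf Aa)=[\xi\tilde z,a^Tz]$. Thus $[G_{\rm pr},a^Tz]=0$ and $[G_{\rm pr},w^T]=[G_{\rm pr},\tilde w^T]=I_q$. It follows that $G_{\rm pr}^\sharp=G_{\rm pr}$ and $\Omega(G_{\rm pr})=I^{-1}\Sigma I^{-1}$.

It remains to check that the estimate of Section 4 is consistent. All quantities in (A.1) are bounded, by (ii) and (v). We argue by induction over the successive averages. Each numerator and denominator is an average or a histogram of bounded variables. With the true inputs, it converges in mean in $L_1$, because the cubes shrink and $R/m\to0$. The estimated inputs come from other folds, and by induction they add an error that tends to zero in mean in $L_1$. The limiting denominators are positive μ-almost everywhere, so ratios and inverses converge in measure. Truncation turns this into convergence in $L_2(\mu)$.

Theorems 1 and 2(a) now give the corollary. For part (b), choose $\varepsilon\to0$ with $\varepsilon\ge1/\log n$ and $\varepsilon^{-2\kappa}\le a_n$. ∎

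**Proof of Theorem 3.** *The mixtures.* Take a smooth φ supported in $(-1,1)^d$ with $\sum_{\nu\in\mathbb Z^d}\varphi(x-\nu)^2=1$. For independent uniform signs $\sigma_\nu$ and a new scale $h$, put
$$\sigma(v)=\sum_\nu\sigma_\nu\varphi(v/h-\nu).$$
Then $|\sigma|\le2^{d/2}$ and $E\sigma(v)^2=1$.

Fix $0<a\le2^{-1-d/2}$ and $0<b\le2^{1+d/2}$. Given σ, the $nJ$ subject–type pairs are independent and identically distributed. We index them by $i$. Their covariates are constant in time, $V$ is uniform, and $(W,Z)\in\{\pm1\}^{q+p}$ has conditional probabilities
$$2^{-q-p}\{1+a\sigma(V)W_1Z_1\}.$$
The baseline hazard is $1/\tau$, and censoring occurs at τ. For $u\in\{0,\pm u_0\}$, put
$$\beta=u\mathbf e_1,\qquad\alpha=-ub\,\sigma\,\mathbf e_1.$$

We shall choose $u_0$ with $\lambda:=\sqrt nu_0\le1$ and $bu_0\le c_0h^s$, where $c_0$ is small enough for (iii) to hold. The conditional law of $(W,Z)$ dominates half the uniform law, which gives (iv). All these laws therefore belong to $\mathcal P_{\rm ind}$ when $C_0$ is large.

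Let $E_u$ denote expectation under the mixture over σ. Let $L_u$ be its likelihood ratio with respect to the mixture with $u=0$, and let $\|\cdot\|_2$ be the $L_2$ norm under $E_0$. Write $\mathbf X$ for all the covariates.

The log relative risk of pair $i$ is $u\pi_i$, where $\pi_i=W_{i1}-b\sigma(V_i)Z_{i1}$. A log relative risk $x$ gives the bounded likelihood ratio $p_x=\exp\{x\Delta-(e^x-1)X/\tau\}$, where $(X,\Delta)$ is the observed outcome. The function $\Gamma(x,y)=\log E_0(p_xp_y)$ is smooth and vanishes on both axes. With $\iota=1-e^{-1}$, it follows that
$$\Gamma(x,y)=xy\{\iota+O(|x|+|y|)\},\qquad\sum_{\pm,\pm}\Gamma(\pm x,\pm y)=O(x^2y^2).$$

Let $\pi_i$ and $\pi_i'$ be formed from two independent draws of σ from its posterior given $\mathbf X$, and put $\Upsilon=\sum_i\pi_i\pi_i'$. Then
$$E_0(L_uL_{u'})=E\exp\sum_i\Gamma(u\pi_i,u'\pi_i').$$
The exponent is bounded, and it equals $\iota uu'\Upsilon+O(nu_0^3)$. Using $|e^x-1-x|\le Cx^2$, we obtain
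$$\|L_{\pm u_0}-1\|_2^2\le\iota u_0^2E\Upsilon+C(nu_0^3+u_0^4E\Upsilon^2),\tag{A.16}$$
$$\|L_{u_0}+L_{-u_0}-2\|_2^2\le C(nu_0^4+n^2u_0^6+u_0^4E\Upsilon^2).\tag{A.17}$$

Write $S=\sqrt n\check\Omega^{-1/2}\check\beta$ and $x=\check\Omega^{-1/2}\mathbf e_1$. Under $\pm u_0$, the studentized estimator is $S\mp\lambda x$. By Jensen's inequality, $x_1\ge\check\Omega_{11}^{-1/2}$. The bounds $\mathrm{err}_n$ and $\mathrm{err}_n^W$ pass to mixtures. With $\psi=\mathrm{clip}_{t_0}$, a comparison of $E_0\psi(S_1)$ and $E_{u_0}\psi(S_1-\lambda x_1)$ gives
$$E_0\{\psi(S_1)-\psi(S_1-\lambda x_1)\}\le4t_0\,\mathrm{err}_n+\|L_{u_0}-1\|_2\,\|\psi(S_1-\lambda x_1)\|_2.\tag{A.18}$$
The integrand on the left is non-negative.

*Parts (a) and (b).* Take $a=2^{-1-d/2}$, $b=1/a$, $h=(Dn)^{-1/d}$ and $u_0=\min(c_0ah^s,n^{-1/2})$, where $D$ is a large constant. For fixed $D$, $\lambda\asymp\min(\rho_n,1)$.

Call pair $i$ isolated if no other exposure lies within $2h$ of $V_i$ in the maximum norm. This fails with probability at most $C/D$. For an isolated pair, the signs that enter $\sigma(V_i)$ enter no other pair. Hence $\pi_i$ is independent of the other $\pi_l$ given $\mathbf X$. Moreover $E\{\sigma(V_i)\mid\mathbf X\}=aW_{i1}Z_{i1}$, so $E(\pi_i\mid\mathbf X)=0$. It follows that
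$$E\Upsilon\le Cn/D,\qquad E\Upsilon^2\le Cn+Cn^2/D.$$
For any $\gamma>0$, (A.16) and (A.17) now give, for large $D$ and $n$,
$$\|L_{\pm u_0}-1\|_2\le\gamma\lambda,\qquad\|L_{u_0}+L_{-u_0}-2\|_2\le\gamma\lambda^2.\tag{A.19}$$

For (a), we may assume $\mathrm{err}_n\le1/10$. The event $\{|S_1|\le2,\ x_1\ge C_1^{-1/2}\}$ then has probability at least $1/4$. With $t_0=3$, (A.18) gives
$$\tfrac14\lambda\min(C_1^{-1/2},1)\le12\,\mathrm{err}_n+3\gamma\lambda.$$
Choosing γ small proves (a).

For (b), let $\psi_1$ be smooth and non-decreasing, equal to the identity on $[0,1]$, and constant on $[2,\infty)$. Now take $\psi(y)=t_0^2\psi_1(|y|^2/t_0^2)$. Its Hessian is bounded independently of $t_0$, and equals $2I_q$ for $|y|\le t_0$. Put $\psi_\pm=\psi(S\mp\lambda x)$ and $\psi_\circ=\psi(S)$. The mean under $E_0$ of
$$\sum_\pm L_{\pm u_0}\psi_\pm-2\psi_\circ=(\psi_++\psi_--2\psi_\circ)+\sum_\pm(L_{\pm u_0}-1)(\psi_\pm-\psi_\circ)+(L_{u_0}+L_{-u_0}-2)\psi_\circ$$
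is at most $Ct_0^2\,\mathrm{err}_n^W$.

By assumption, $E_0|x|^4\le C_1$ and $E_0|x|^2\ge1/(2C_1)$. The first term on the right therefore has mean at least
$$\lambda^2\big[C_1^{-1}-C\{C_1P_0(|S|+|x|>t_0)\}^{1/2}\big].$$
This is at least $\lambda^2/(2C_1)$ if $t_0$ is large and $\mathrm{err}_n^W$ is below a small constant, as we may assume. By (A.19), the other terms have mean $O(\gamma\lambda^2)$, with a constant independent of γ. Choosing γ small proves (b).

*Part (c).* Take $a$ small, $b=2a$, $h=(Da^2n)^{-1/d}$ and $u_0=c_0h^s/b$. Then $\lambda=c\,D^{-s/d}a^{-1-2s/d}\rho_n\to0$.

Condition on all the exposures and on all signs other than $\sigma_\nu$. The two laws of the covariates for $\sigma_\nu=\pm1$ have squared Hellinger distance at most $Ca^2n_\nu$, where $n_\nu$ counts the exposures in the support of the νth bump. The mean square of the posterior mean of $\sigma_\nu$ obeys the same bound. By Jensen's inequality, $\hat\sigma_i=E\{\sigma(V_i)\mid\mathbf X\}$ satisfies
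$$E\hat\sigma_i^2\le C(a^2+1/D)\le1/4$$
for a fixed large $D$ and all small $a$. Therefore
$$E\Upsilon=nJ(1-2ab+b^2E\hat\sigma_i^2)\le nJ(1-3a^2).$$
By (A.16), $\|L_{u_0}-1\|_2^2\le\lambda^2\{J\iota(1-3a^2)+o(1)\}$.

At $u=0$ the outcomes are independent of the covariates, and the projection of $w_1$ on the varying-coefficient terms is $a\sigma(v)z_1$. Hence $\Omega_{*,11}^{-1}=J\iota(1-a^2\int\sigma^2dv)$. The field σ has dependence range $2h$, so $\int\sigma^2dv\to1$ in probability. The assumption of (c) thus gives $x_1\ge\{J\iota(1-2a^2)\}^{1/2}$ with probability tending to one.

It suffices to consider subsequences along which $\mathrm{err}_n\to0$. Use (A.18) with $t_0=1+\{6\log(1/a)\}^{1/2}$. Since $P_0(|S_1|>t_0-1)\le a^3+o(1)$, its left side is at least
$$\lambda\{J\iota(1-2a^2)\}^{1/2}\{1-a^3-o(1)\}.$$
The two mixtures merge in total variation, so $\|\psi(S_1-\lambda x_1)\|_2\le1+o(1)$. For small $a$ and large $n$, we obtain $4t_0\,\mathrm{err}_n\ge ca^2\lambda$. Thus
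$$\liminf_n\frac{\mathrm{err}_n}{\rho_n}\ge\frac{c\,a^{1-2s/d}}{\{\log(1/a)\}^{1/2}}.$$
Since $s>d/2$, letting $a\to0$ proves (c). ∎
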